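# The value of dynamic information in single-station queueing networks with changeover times: a sharp heavy-traffic bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much dynamic scheduling can gain over polling tables in a heavily loaded single-server multiclass queueing network. The model has Poisson arrivals, Bernoulli feedback, linear holding costs, and service times and sequence-dependent changeover times with finite variances. Scale costs by $1-\rho$, let the load $\rho$ tend to 1, and call the excess over the optimum without changeovers the *changeover penalty*. We prove that: (1) every dynamic policy pays at least the fraction $\gamma=\int_0^1e^{-t^2}dt=0.7468\ldots$ of the least penalty achievable by fixed polling tables with binomial-gated service, whatever the size and data of the network; (2) the constant $\gamma$ is best possible; (3) the heavy-traffic performance region of dynamic policies lies in a fixed Minkowski combination of the region of polling tables and the region without changeovers.

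## 1 Introduction

A single server attends a multiclass queueing network (MQNET) and loses a changeover time whenever it moves between classes. It is to be scheduled so as to minimize long-run holding costs. Without changeovers a priority rule is optimal (Klimov (1974)). With changeovers, optimal policies are known only in special cases, and one usually falls back on a static policy such as a polling table.

Bertsimas and Niño-Mora (1999) raised the question of how much such a policy could be improved by using dynamic information, and developed achievable region bounds for this purpose. Their bounds come with no guarantee of accuracy. In their explicit workload bounds for dynamic policies, the changeover terms stay bounded as $\rho\to1$, whereas the true effect of changeovers has order $1/(1-\rho)$.

Earlier work falls into three groups.

- Boxma, Levy and Weststrate (1991) and Bertsimas and Xu (1993) optimize within classes of static policies. Heavy-traffic limits for given policies of branching type are derived by Olsen and van der Mei (2003), van der Mei (2007) and, with feedback, Boon, van der Mei and Winands (2017).
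- Reiman and Wein (1998) and Markowitz and Wein (2001) design dynamic policies from diffusion control problems. They assume that the averaging principle of Coffman, Puhalskii and Reiman (1998) extends to controlled systems.
- Lan and Olsen (2006) give fluid bounds, and Matveev, Feoktistova and Bolshakova (2016) show that periodic protocols are nearly optimal in a fluid polling model. The closest result to ours is due to Hu, Dong and Perry (2022). For a prescribed visit order and no feedback, they prove that a binomial-exhaustive policy is asymptotically optimal as the changeover times grow. That limit is deterministic. In heavy traffic the workload stays random, and reacting to it can pay.

To our knowledge, no bound independent of the network was known on this gain. We find its exact worst case: in heavy traffic, dynamic policies remove at most the fraction $1-\gamma<0.254$ of the changeover penalty of the best fixed tables, and there are networks where they remove almost this much. The lower bound covers all nonanticipative, nonpreemptive policies and assumes no averaging principle.

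Section 2 describes the model and states the result. Section 3 analyzes polling tables. Section 4 reduces lower bounds for dynamic policies to a differential inequality in the workload, and Section 5 solves that inequality. Section 6 constructs the extremal networks. Section 7 lists some open questions.

## 2 The model and the main result

There are $n\ge2$ job classes. External $i$-jobs arrive in a Poisson stream of rate $\rho\alpha_i$. Their service times have mean $\beta_i>0$ and second moment $\beta_i^{(2)}<\infty$. After service, an $i$-job becomes a $j$-job with probability $p_{ij}$, and it leaves with the remaining probability. The matrix $I-P$ is invertible. A changeover from $i$ to $j\ne i$ has mean $s_{ij}>0$ and finite variance, and $s_{ii}=0$. All these random elements are independent.

We assume that $\lambda=(I-P^{\mathsf T})^{-1}\alpha$ is positive and normalize it by $\sum_i\lambda_i\beta_i=1$, so that $\rho$ is the load. Put
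$$\delta=1-\rho,\qquad V=(I-P)^{-1}\beta,\qquad m=\sum_i\lambda_i\Big(\tfrac12\beta_i^{(2)}+\beta_i(V_i-\beta_i)\Big).$$
Thus $V_i$ is the mean remaining work of an $i$-job, and $V\cdot\alpha=1$. We write $L(t)$ for the vector of numbers in system and call $V\cdot L$ the *workload*. The system starts empty with the server at class 1.

Under a *dynamic policy*, a free server may start a service at its present class, start a changeover, or idle. It may use the whole past and may randomize. It cannot interrupt a service or a changeover, and it does not know their durations or the job routes in advance.

A *table* is a list $(i_1,q_1),\dots,(i_K,q_K)$ that is repeated forever. Here $q_k\in[0,1]$, every class has an entry with $q_k>0$, and we rotate the list so that $i_K=1$. At entry $k$ the server moves to class $i_k$, marks each job found there independently with probability $q_k$, and serves the marked jobs. This is the binomial-gated discipline of Levy (1991). Consecutive entries may name the same class. The route is fixed, and the server observes only the queue it is visiting.

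**The performance optimization problem.** For a cost vector $c>0$, let
$$J_\rho(\pi)=\limsup_{t\to\infty}\frac1t\,E\int_0^t c\cdot L(u)\,du .$$
With $c_*=\min_j c_j/V_j$, define
$$Z_D=\liminf_{\rho\uparrow1}\ \inf_{\pi\text{ dynamic}}\delta J_\rho(\pi),\qquad 
Z_S=\inf_{\pi\text{ table}}\ \lim_{\rho\uparrow1}\delta J_\rho(\pi),\qquad Z_K=mc_* .$$
The limit in $Z_S$ exists by Theorem 2 below, and clearly $Z_D\le Z_S$. The number $Z_K$ is the scaled limit of Klimov's optimal cost for zero changeover times; see Theorem 5 of Bertsimas and Niño-Mora (1999) and the remarks following it.

**Theorem 1 (Value of dynamic information).** *Let $\gamma=\int_0^1e^{-t^2}dt$.*

*(a) For every network as above and every $c>0$, we have $Z_S>Z_K$ and*
$$Z_D-Z_K\ \ge\ \gamma\,(Z_S-Z_K).\tag{1}$$
*Moreover, $\sqrt{Z_S}\le\sqrt{Z_D}+\sqrt{Z_K}$.*

*(b) No larger constant is valid in (1). This remains so for feedforward networks with deterministic service and changeover times in which the $s_{ij}$ satisfy the triangle inequality.*

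To state the result for performance regions, let $\mathcal X_K=\{x\ge0:V\cdot x\ge m\}$. For each table, take the limit of $\delta x$ as $\rho\uparrow1$, where $x$ is its vector of time-average queue lengths. Let $\mathcal X_S$ be the closed convex hull of all vectors that dominate one of these limits.

**Corollary 1.** *Let $x^k$ be the vector of time-average queue lengths under a dynamic policy at load $\rho_k$. If $\rho_k\uparrow1$ and $(1-\rho_k)x^k\to x$, then*
$$x\in\gamma\mathcal X_S+(1-\gamma)\mathcal X_K.$$

**Proof.** The set on the right is a closed, convex, upward closed subset of $\mathbb R^n_+$. If it did not contain $x$, some $c>0$ would strictly separate $x$ from it, contradicting (1). ■

**Remarks.**

1. By (1), $Z_S<1.34\,Z_D$. By the second inequality in (a), $Z_S/Z_D$ is close to 1 when changeovers dominate the cost.
2. Part (a) also bounds the advantage of dynamic policies over any class of static policies containing the tables. Part (b) concerns tables as defined here, held fixed as $\rho\to1$.
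3. Here is the intuition for the constant. When changeovers are short, the scaled workload is nearly exponential. At $w$ times its mean, adaptation can multiply the penalty by no less than $\min(\sqrt w,1)$. The exponential average of this factor is $\gamma$.

## 3 Performance analysis of polling tables

In this section we express $Z_S$ as the value of a deterministic problem. We also bound the cost of policies that switch between tables.

### 3.1 Orbits

At load 1, the mean change of $L$ during an $i$-service is
$$a_i=\beta_i\alpha+P^{\mathsf T}e_i-e_i=-(I-\alpha V^{\mathsf T})(I-P^{\mathsf T})e_i .$$
The matrix $I-\alpha V^{\mathsf T}$ projects onto the hyperplane $V\cdot z=0$ along $\alpha$. Hence the $a_i$ span that hyperplane, and their only linear relation, up to a factor, is $\sum_i\lambda_ia_i=0$. In particular, every vector in the hyperplane is a nonnegative combination of the $a_i$.

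The corresponding change in workload has mean zero and variance
$$v_i=\beta_i\sum_j\alpha_jV_j^2+\beta_i^{(2)}-\beta_i^2+\sum_jp_{ij}V_j^2-(V_i-\beta_i)^2 .$$
The traffic equations give $\sum_i\lambda_iv_i=2m$. So there is a vector $\ell$ with
$$\ell\cdot a_i=m\beta_i-v_i/2\qquad\text{for all }i.\tag{2}$$

A *path* is a finite sequence of steps $(i_k,u_k)$ with $u_k\ge0$. Step $k$ serves the amount $u_k$ of class $i_k$. It lasts $\beta_{i_k}u_k$ time units and moves a point $z\ge0$ by $u_ka_{i_k}$ at constant velocity. Changeovers take no time on a path. We account for them by its *length*, the sum of the $s_{i_ki_{k+1}}$.

An *orbit* is a closed path of duration $T>0$ in the simplex $\Delta=\{z\ge0:V\cdot z=1\}$. Its length includes the changeover from the last class back to the first. We write $\xi$ for its time-average position and $\kappa$ for its length divided by $T$.

An orbit serves the amount $\lambda_iT$ of each class $i$, and an uninterrupted stay at one class has bounded duration. Hence $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. For $z^\circ\in\Delta$ and $0<t\le1$, the *contraction* $z\mapsto tz+(1-t)z^\circ$ turns an orbit into another orbit, with
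$$(\xi,\kappa)\ \mapsto\ \big(t\xi+(1-t)z^\circ,\ \kappa/t\big).\tag{3}$$
This is the device used by Reiman and Wein (1998) to shorten cycles by leaving work in a cheap class.

A table generates paths through the rule $u_k=q_kz_{i_k}$. One pass multiplies $z$ by a matrix $M\ge0$ with $V^{\mathsf T}M=V^{\mathsf T}$. If $\alpha_j>0$, then row $j$ of $M$ is positive: every nonzero state leads to some service, this creates class $j$ fluid, and no later step empties class $j$. Thus $M$ is similar to a column-stochastic matrix with a positive row. It has a unique fixed point in $\Delta$, to which its iterates converge geometrically. The pass from that point is the *orbit of the table*.

Conversely, every orbit in the relative interior of $\Delta$ is the orbit of a table. To see this, subdivide its steps until $u_k\le z_{i_k}$ and put $q_k=u_k/z_{i_k}$.

### 3.2 Costs

A *round* consists of $R$ passes through a table. For a round started in state $L$, let $L^+$ be its final state, $\tau$ its duration and $C$ its holding cost.

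**Lemma 1.** *Let $f$ have a bounded, uniformly continuous derivative on $[0,\infty)$. Suppose that $f$ is affine or that all service and changeover times are deterministic. Put $F(y)=\int_0^yf$ and $h(L)=\delta^{-3}F(\delta V\cdot L)$. For a real number $Z$ and a table with orbit data $T,\xi,\kappa$, let*
$$Q(y)=y^2\,c\cdot\xi+(\kappa-y)f(y)+myf'(y)-Zy.\tag{4}$$
*Let $\eta>0$. If $R$ is large enough, and $\delta$ is small enough given $R$, then for all $L$, with $y=\delta V\cdot L$,*
$$\Big|\frac{\delta^2}{RT}E\big[h(L^+)-h(L)+C-Z\tau/\delta\big]-Q(y)\Big|\le\eta(1+y^2).$$

**Proof.** Put $w=V\cdot L$. Consider the path generated by the round from $L$. Denote its amounts by $u_k$, its duration by $\hat T$, its holding cost by $\hat C$ and its length by $s$. Geometric convergence and (2) give, uniformly in $L$ and $R$,
$$\begin{aligned}\hat T&=w\big(RT+O(1)\big),&\hat C&=w^2\big(RT\,c\cdot\xi+O(1)\big),\\ s&=RT\kappa+O(1),&\textstyle\sum_kv_{i_k}u_k&=2m\hat T+O(w).\end{aligned}\tag{5}$$

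Now fix $R$. The error terms below are uniform in $L$ as $\delta\to0$. Let $N_k$ be the number of jobs served at entry $k$. Each entry consists of at most one changeover, a binomial sampling, and $N_k$ independent increments with mean $a_{i_k}+O(\delta)$ and bounded variance. By induction on $k$, both $N_k-u_k$ and the deviation of the queue vector from the path have $L^2$ norm $O(1+\sqrt w+\delta w)$.

The mean cost of $N$ consecutive $i$-services started in state $\tilde L$ is $\beta_i(Nc\cdot\tilde L+\frac12N^2c\cdot a_i)+O(N+\delta N^2)$. The changeovers have mean cost $O(1+w)$. Therefore
$$\delta E\tau=\delta\hat T+o(1+y),\qquad\delta^2EC=\delta^2\hat C+o(1+y^2).\tag{6}$$

Let $Y=V\cdot L^+-w$. An $i$-service changes the workload by $-\delta\beta_i$ on average, and a changeover by $\rho s_{ij}$. So $EY=s-\delta E\tau$. Also, $Y$ is the sum of a term $O(1+\delta\sum_kN_k)$ and a martingale with second moment $\sum_k(v_{i_k}+O(\delta))EN_k+O(1)$. Hence
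$$\delta EY^2=\delta\sum_kv_{i_k}u_k+o(1+y^2).$$

For affine $f$,
$$\delta^2E[h(L^+)-h(L)]=f(y)EY+\tfrac12f'(y)\,\delta EY^2 .$$
In the deterministic case this formula has a remainder of at most $\delta E[Y^2\omega(\delta|Y|)]$, where $\omega$ is the bounded modulus of continuity of $f'$. For large $y$ and small $\delta$, the remainder is an arbitrarily small multiple of $y^2$. For bounded $y$, Burkholder's inequality gives $\delta^2EY^4=O(1)$, so the remainder tends to zero uniformly by the Cauchy–Schwarz inequality. It is therefore $o(1+y^2)$.

Substituting (5), we find that $\delta^2$ times the expectation in the lemma equals $RT\,Q(y)+O(1+y^2)+o(1+y^2)$. The constant in the $O$ term does not depend on $R$, and the result follows. ■

Part (a) of the next theorem has the form familiar from the heavy-traffic analyses of branching-type policies cited in the Introduction.

**Theorem 2.** *(a) Under a table with orbit data $\xi,\kappa$, the time-average queue lengths satisfy $\delta x\to(m+\kappa)\xi$. Consequently*
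$$Z_S=\inf_{\text{orbits}}(m+\kappa)\,c\cdot\xi .\tag{7}$$

*(b) Let $f\ge0$ be as in Lemma 1. Suppose that a finite family of tables contains, for each $y\ge0$, a table with $Q(y)\le0$. Then $Z_D\le Z$.*

**Proof.** (b) At the start of each round, choose a table with $Q(\delta V\cdot L)\le0$. Let $\bar\kappa$ be the largest $\kappa$ in the family. Replace $f(y)$ by $f(y)+\eta(y-1)$ and $Z$ by $Z_\eta=Z+\eta(1+m+\bar\kappa)$. This lowers $Q$ by at least $\eta(y^2+\kappa_0)$. By Lemma 1, for a suitable $R$ and all small $\delta$,
$$E\big[h(L^+)-h(L)+C-Z_\eta\tau/\delta\big]\le0\qquad\text{for all }L.\tag{8}$$

The function $h$ is bounded below, and $E[C-Z_\eta\tau/\delta]$ grows quadratically in $L$ by (5) and (6). The empty state can be reached from every state. By the Foster–Lyapunov criterion, the chain embedded at the starts of rounds has a unique stationary law, and this law has finite second moments. Integrating (8) against it and applying the renewal-reward theorem gives $\delta J_\rho\le Z_\eta$. Now let $\eta\to0$.

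(a) Apply this argument to a single table, with $f(y)=y\,c\cdot\xi$ and $Z=(m+\kappa)\,c\cdot\xi$. Then $Q\equiv0$, so $\limsup\delta J_\rho\le Z$. Using $-\eta$ in place of $\eta$ reverses (8). Integration against the same stationary law then gives $\liminf\delta J_\rho\ge Z$. Since $c>0$ is arbitrary, $\delta x\to(m+\kappa)\xi$. Finally, (3) shows that every orbit can be approximated by interior orbits, which proves (7). ■

## 4 Workload constraints for dynamic policies

In this section we derive lower bounds by the potential function method (Bertsimas, Paschalidis and Tsitsiklis (1994); Kumar and Kumar (1994)). Our potentials are not quadratic. They are built from the function
$$\Gamma(\theta)=\inf_{\text{orbits}}(c\cdot\xi+\theta\kappa),\qquad\theta>0,$$
which is concave and hence continuous. The first step adapts the action potential of Mañé (1997).

**Lemma 2.** *For $\theta,\eta>0$ there are smooth functions $G_1,\dots,G_n$ on $\Delta$ with*
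$$a_i\cdot\nabla G_i(z)\ge\beta_i\big(\Gamma(\theta)-\eta-c\cdot z\big),\qquad G_j(z)-G_i(z)\ge-\theta s_{ij}.$$

**Proof.** Let $\Phi$ be a contraction with factor $t<1$ toward an interior point of $\Delta$. Choose a relatively open convex set $O\supset\Phi(\Delta)$ whose closure lies in the interior of $\Delta$.

Any two points of $O$ can be joined in $\Delta$ by a path of bounded duration and length. Indeed, write their difference as $\sum_iu_ia_i$ with bounded $u_i\ge0$, and serve these amounts cyclically in a large fixed number of equal installments.

For $z\in O$, let $g_i(z)$ be the infimum of
$$\int\big(c\cdot z(u)-\Gamma(\theta)\big)du+\theta\cdot\text{length}$$
over paths in $O$ that start at $z$ with a possibly empty step at class $i$. Then $g_i\le0$. The displayed quantity is nonnegative on closed paths, and every path in $O$ can be closed at bounded expense, so $g_i$ is bounded below. Translating paths shows that $g_i$ is upper semicontinuous.

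Prefixing a step to a path gives $g_i\le\theta s_{ij}+g_j$ and, when $z+ua_i\in O$,
$$g_i(z)\le\beta_i\int_0^u\big(c\cdot(z+va_i)-\Gamma(\theta)\big)dv+g_i(z+ua_i).$$
Convolve the $g_i$ with a smooth symmetric kernel of small support in the hyperplane $V\cdot z=0$. The resulting smooth functions $\tilde g_i$ satisfy both inequalities near $\Phi(\Delta)$.

The functions $G_i=\tilde g_i\circ\Phi$ satisfy the second claim. They also satisfy $a_i\cdot\nabla G_i(z)\ge t\beta_i(\Gamma(\theta)-c\cdot\Phi(z))$, which gives the first claim when $t$ is close to 1. ■

**Theorem 3 (Workload constraints).** *Let $f$ be smooth and positive on $[0,\infty)$, and constant for large arguments. Suppose that $mf'(0)-f(0)>Z$ and*
$$w\,\Gamma\big(f(w)/w^2\big)-f(w)+mf'(w)>Z\qquad\text{for all }w>0.\tag{9}$$
*Then $Z_D\ge Z$.*

**Proof.** Each point of $(0,\infty)$ has a neighborhood on which, for some fixed $\theta,\eta>0$,
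$$\theta w^2<f(w),\qquad w\big(\Gamma(\theta)-\eta\big)-f(w)+mf'(w)>Z.$$
Attach the functions of Lemma 2 to this neighborhood. Near $0$ and near $\infty$ we have $c_*w-f+mf'>Z$. There we attach $\theta=0$ and $G_i=0$.

Take a finite subcover, with data $\theta_k,G_i^k$, and a subordinate smooth partition of unity $\psi_k$. For $z\ge0$ and $w=V\cdot z$, put
$$H_i(z)=f'(w)\,\ell\cdot z+\sum_k\psi_k(w)\,w^2G_i^k(z/w).$$
These functions are smooth and have bounded support. Using $V\cdot a_i=0$, $c\cdot z\ge c_*w$ and (2), we obtain
$$a_i\cdot\nabla H_i-\beta_if+\tfrac12v_if'\ \ge\ \beta_i(Z-c\cdot z),\tag{10}$$
$$H_j-H_i+s_{ij}f\ \ge\ s_{ij}\sum_k\psi_k\,(f-\theta_kw^2).\tag{11}$$
For $i\ne j$, the right side of (11) is bounded away from zero.

Let $F(y)=\int_0^yf$. When the server is at class $i$, define the potential
$$h=\delta^{-3}F(\delta V\cdot L)+\delta^{-2}H_i(\delta L).$$
The squared increments of $L$ over one service or changeover are uniformly integrable in $\rho$. Taylor's formula therefore gives the following estimates, uniformly in $z=\delta L$ as $\delta\to0$.

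- For an $i$-service, $\delta$ times the mean change in $h$ is the left side of (10) plus $o(1)$. That left side is bounded. So for any $\eta>0$, some constant $B$ and all small $\delta$, the mean change is at least $\beta_i[(Z-\eta)/\delta-\min(c\cdot L,B/\delta)]$.
- For a changeover, $\delta^2$ times the mean change is the left side of (11) plus $o(1)$. So the mean change exceeds $s_{ij}Z/\delta$.
- While the server idles, $h$ has drift $\delta^{-2}(f+o(1))\ge Z/\delta$.

Fix a small $\delta$ and a policy with finite cost. Let $t^+$ be the end of the service or changeover in progress at time $t$, with $t^+=t$ if there is none. No queue decreases during such an action before its end. Summing the three estimates gives
$$Eh(t^+)-h(0)+E\int_0^{t^+}\min(c\cdot L,B/\delta)\,du\ \ge\ \frac{Z-\eta}{\delta}\,Et^+ .$$

The squared durations of the actions begun by time $t$ have expected sum $O(t)$, so $E(t^+-t)=O(\sqrt t)$. Since the cost is finite, $E\,V\cdot L(t)$ is bounded along some sequence $t\to\infty$. The potential grows at most linearly in $L$, so $Eh(t^+)=o(t)$ along that sequence. Dividing by $t$ gives $\delta J_\rho\ge Z-\eta$. ■

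## 5 The universal bound

In this section we solve (9) knowing nothing about the network except $Z_K$ and $Z_S$. Choose the units of time and cost so that $m=c_*=1$, and thus $Z_K=1$. By (7), $Z_S\ge1+\kappa_0>Z_K$. Write
$$Z_S=\sigma^2=1+4A,\qquad\sigma=1+2r,\qquad A=r(1+r),\qquad r>0.$$
For $w,f\ge0$, define
$$\Psi(w,f)=\begin{cases}4r\sqrt f,&w\le\sqrt f,\\ 4r\sqrt f-(w-\sqrt f)^2/w,&\sqrt f<w\le\sigma\sqrt f,\\ 4Af/w,&w>\sigma\sqrt f.\end{cases}$$
This function is continuous, nonnegative, and nondecreasing in $f$. The third expression exceeds the second by $(\sigma\sqrt f-w)^2/w$, so
$$\Psi(w,f)\ge4r\sqrt f-(w-\sqrt f)_+^2/w,\quad\text{with equality if }w\le\sigma\sqrt f.\tag{12}$$

**Proposition 1.** *For $w,f>0$ we have $w\,\Gamma(f/w^2)\ge w+\Psi(w,f)$.*

**Proof.** Take an orbit, and put $\varphi=c\cdot\xi-1\ge0$ and $\omega=f/w$. We must show that $w\varphi+\omega\kappa\ge\Psi(w,f)$. Contract the orbit toward a vertex of $\Delta$ at which $c\cdot z=1$. By (3) and (7),
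$$(1+t\varphi)(1+\kappa/t)\ge\sigma^2\qquad\text{for }0<t\le1.$$
The arithmetic-geometric mean inequality gives $t\varphi+\kappa/t\ge4r$. The choice $t=w/\sqrt f$ proves the first case.

With $t=1$, the same inequality gives $w\varphi+\omega\kappa\ge2\sigma\sqrt{w\omega}-w-\omega$, which is the second case. This bound equals $4A\omega$ at $w=\sigma^2\omega$. For fixed $\omega$ the left side is nondecreasing in $w$, so the third case follows. ■

We shall use the function
$$U(w)=\int_0^\infty e^{-x}\min(\sqrt{w+x},1)\,dx-\gamma .$$
It satisfies
$$U(0)=0,\qquad U'=U+\gamma-\min(\sqrt w,1)\in[0,1],\qquad U(w)=1-\gamma>\tfrac14\ \text{ for }w\ge1.\tag{13}$$

**Proposition 2.** *For every $r>0$ there is a Lipschitz function $f\ge0$ with $f(0)=0$, affine with slope less than 1 for large $w$, such that*
$$w+\Psi(w,f)-f+f'\ge1+4\gamma A\qquad\text{almost everywhere.}$$

**Proof.** We seek $f=w+4AU+u$. By (13), the requirement becomes
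$$u'-u\ge4A\min(\sqrt w,1)-\Psi(w,f).\tag{14}$$
Put $\varepsilon=r/(1+r)$ and $X=\frac54\varepsilon^2$.

*Step 1: $U\ge w(2-w)/4$ on $[0,1]$.* The derivative of the difference is $\psi=U'-(1-w)/2$. It satisfies $\psi(1)=0$ and
$$(e^{-w}\psi)'=\tfrac12e^{-w}\big(2-w-w^{-1/2}\big).$$
On $(0,1)$ the right side is first negative and then positive. So $\psi$ can change sign only from positive to negative. The difference is therefore smallest at an endpoint, where it is nonnegative by (13).

*Step 2: the interval $[0,1]$.* If $u\ge0$, then $f\ge w(1+A(2-w))\ge w^2$. The right side of (14) is then at most $4r\sqrt w\,B(w)$, where
$$B(w)=1+r-\sqrt{1+A(2-w)} .$$
The function $B$ is convex and increasing, and $B(\varepsilon)=0$. Since $1+A\ge\frac34(1+r)^2$, we have $B(1)\le\varepsilon/(1+\sqrt3/2)$.

Solve $u'-u=4r\sqrt w\,B_+$ with $u(0)=0$. Using $e^{1-w}\sqrt w\le\sqrt{e/2}$, we get
$$0<u(1)\le4r\sqrt{e/2}\;\frac{(1-\varepsilon)B(1)}2\le\frac{\sqrt{2e}}{1+\sqrt3/2}\,\varepsilon^2<X.$$
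The last inequality holds because $2e<5.44<\frac{25}{16}(1+\sqrt3/2)^2$. Multiply $u$ by the constant greater than 1 that makes $u(1)=X$. Then (14) holds on $[0,1]$.

*Step 3: a first line segment.* For $w\ge1$, put $g=w+A+u$, so that $f-g$ is a positive constant. Since $\Psi$ is monotone in its second argument, it suffices to find $g>0$ with $g(1)=1+A+X$ and
$$g'\ge\Lambda(w,g):=1+3A+g-w-\Psi(w,g).\tag{15}$$
By (12), $\Lambda$ is bounded above by
$$\Lambda_0(w,g)=1+3A+g-w-4r\sqrt g+(w-\sqrt g)_+^2/w,$$
with equality when $w\le\sigma\sqrt g$. The function $\Lambda_0$ is jointly convex, and
$$\Lambda_0(w,\sigma^2)\le\sigma^2/w-A.\tag{16}$$

From $g(1)=(1+r-\varepsilon/2)^2+\varepsilon^2$ we obtain
$$\sqrt{g(1)}\ge1+r-\frac\varepsilon2+\frac{\varepsilon^2}{2(1+r)}.$$
Hence
$$\Lambda_0(1,g(1))\le1+X+d,\qquad\text{where }d=\frac{2r^2(1+A)}{(1+r)^3}.$$

Take $g=A-d+(1+X+d)w$ until it reaches $\sigma^2$, which happens at
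$$w_1=\frac{1+3A+d}{1+X+d}>1.$$
By (16),
$$\Lambda_0(w_1,\sigma^2)\le1+X+d+(A-d)/w_1-A\le1+X+d.$$
Convexity now gives (15) on $[1,w_1]$.

*Step 4: a final half-line.* Put $\nu=1+A-\sigma^2/w_1$. If $\nu\ge1$, take $g=\sigma^2$ for $w\ge w_1$. Then (15) follows from (16).

Suppose that $\nu<1$. Direct substitution gives
$$\frac{\nu}{A(A-\nu)}=\frac{3A^2-X\sigma^2-3Ad}{A(A+X\sigma^2+4Ad)}=\frac{N(r)}{(1+r)D(r)},$$
where
$$N(r)=\tfrac74+r+7r^2+6r^3+3r^4,\qquad D(r)=1+\tfrac{17}4r+16r^2+14r^3+8r^4 .$$
In particular $0<\nu<A$. Denote this ratio by $t^2$, with $t>0$. We claim that
$$\frac1{1+7A/5}\le t\le2.\tag{17}$$
The upper bound follows by comparing coefficients. For the lower bound, use $(1+7A/5)^2\ge(1+r)(1+\frac32r+3r^2)$ and
$$N(r)\big(1+\tfrac32r+3r^2\big)-D(r)\ \ge\ \tfrac34-\tfrac58r-\tfrac94r^2+25r^4\ \ge\ \tfrac12-\tfrac{13}4r^2+25r^4>0 .$$

Take $g=Aw_1+(1-\nu)w$ for $w\ge w_1$. Where $w\ge\sigma\sqrt g$, inequality (15) reads
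$$\nu w+4A^2w_1/w\ge Aw_1-A+\nu+4A\nu .$$
The left side is at least $4A\sqrt{\nu w_1}$. It therefore suffices to prove
$$(\sqrt{w_1}-2\sqrt\nu)^2\le1-\nu/A.\tag{18}$$

We have $w_1\ge4\nu$, because $w_1(1+A-\nu)=1+4A\ge4\nu(1-\nu)+4\nu A$. Also,
$$\nu=\frac{t^2A^2}{1+t^2A},\qquad w_1=\frac{(1+4A)(1+t^2A)}{1+A+t^2A}.$$
So (18) is equivalent to $(1+4A)(1+t^2A)^2\le(1+2tA)^2(1+A+t^2A)$. After expansion, this becomes
$$(1-t)(3-t)\le At\,(4-4t+4t^2-t^3)+4A^2t^2 .$$
On $[0,2]$ the cubic in parentheses is at least $76/27>14/5$. The inequality is thus clear for $1\le t\le2$. For $t<1$, (17) gives $1-t\le\frac75At$. The left side equals $2(1-t)+(1-t)^2$, so it is at most $\frac{14}5At+2A^2t^2$. This proves (18).

The remaining points, where $w\ge w_1$ and $w<\sigma\sqrt g$, form a possibly empty bounded interval starting at $w_1$. We have $\Lambda_0\le1-\nu$ at its left end by (16). The same holds at its right end by the case just treated, since $\Lambda_0=\Lambda$ there. Convexity gives (15) throughout the interval. ■

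**Proof of Theorem 1(a).** Let $Z=1+4\gamma A$ and take $f$ from Proposition 2. Since $w-f(w)\to\infty$, we may make $f$ constant beyond a point where $w-f\ge Z$. The differential inequality is preserved.

Put $f_\eta(w)=\eta+\int f(w+\eta x)\chi(x)\,dx$, where $\chi$ is a smooth probability density supported in $[0,1]$. By continuity of $\Psi$,
$$w+\Psi(w,f_\eta)-f_\eta+f_\eta'\ge Z-o(1)$$
uniformly on bounded sets as $\eta\to0$. For large $w$ this holds even without the term $\Psi$. At $w=0$ that term tends to zero. By Proposition 1, Theorem 3 applies with any constant below $Z$. Hence $Z_D\ge1+4\gamma A$, which is (1).

For the last assertion, repeat the argument with $f=\min(8r^2w,\,4r^2)$ and $Z=4r^2$. On the rising part, $f'-f\ge Z$. On the constant part, (12) gives $w+\Psi-f\ge4r\sqrt f-f=Z$. Thus $Z_D\ge4r^2=(\sqrt{Z_S}-\sqrt{Z_K})^2$. ■

## 6 Networks in which dynamic information is most valuable

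In this section we show that $\gamma$ cannot be improved. We need a network with two modes of operation that cannot be usefully combined at a fixed workload.

**Proposition 3.** *For every $\eta\in(0,1)$ there are a feedforward network with deterministic times, whose changeover times satisfy the triangle inequality, and a vector $k\ge0$ with a zero component, such that the following hold with $\varphi=k\cdot\xi$:*

*(a) every orbit has $\varphi+\kappa\ge2-\eta$;*

*(b) some orbit has $\varphi\le\eta$ and $\kappa\le2+\eta$;*

*(c) some orbit has $\kappa\le\eta$ and $\varphi\kappa\le1+\eta$.*

**Proof.** Put $\Theta=\eta/2$. Choose an integer $h\ge(8/\eta)\log_2(2/\Theta)$ with $K=2^h>8/\eta^2$. Then choose an integer $B\ge8K(K+1)/\eta$, and put $H=Bh$. A last parameter $\varepsilon$ will tend to zero.

*The network.* Jobs arrive at a *source* class with $\alpha=1$. After service there, a job becomes one of $K$ equally likely *products* $\omega\in\{0,1\}^h$. It then visits a *bin* for that product, the *pipeline* classes $(\omega,1),\dots,(\omega,H)$, a common *workstation*, and a common *sink*. The data are as follows.

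| Class | Service time | Component of $k$ |
|---|---|---|
| source | $\varepsilon^3$ | $0$ |
| bin | $\varepsilon^3$ | $\varepsilon^{-1/2}$ |
| pipeline | $\varepsilon^3$ | $\varepsilon^{-2}$ |
| workstation | $\varepsilon$ | $2/(\Theta\varepsilon)$ |
| sink | $1-\varepsilon-(H+2)\varepsilon^3$ | $0$ |

The classes $(\omega,l)$ form *layer* $l$, and all other classes form layer 0. The layers are arranged in a directed ring. Layer $l\ge1$ is split into two *clusters* according to bit $l\bmod h$ of $\omega$. A changeover takes time $\varepsilon$ plus the following amount:

- $\frac2{KH}\big((l'-l)\bmod(H+1)\big)$ from layer $l$ to a different layer $l'$;
- $\Theta/H$ between the two clusters of one layer;
- zero otherwise.

A full turn of the ring takes longer than $\Theta/H$, so the triangle inequality holds.

*The two orbits.* Start with one unit of fluid at the source. Serve it, move all of it to the sink, and serve it there. This takes one time unit, during which the source refills, so the path is an orbit. The bins and pipelines contribute $o(1)$ to $\varphi$.

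If the products are taken through their pipelines and the workstation one at a time, then $\kappa\to2(1+1/H)$ and $\varphi\to1/(\Theta K)$ as $\varepsilon\to0$. This gives (b). If all products are moved together, layer by layer, then $\kappa\to\Theta+\frac2K(1+1/H)$ and $\varphi\to1/\Theta$. This gives (c).

*A bound on walks.* Suppose that a walk of the server contains the pipelines of $\mu$ distinct products as subsequences. We claim that
$$\text{length}\ \ge\ (1-\eta/4)\min(2\mu/K,\Theta).\tag{19}$$
We may assume that the length is less than $\Theta$. The walk then meets at most $K+2$ laps of the ring.

Fix one subsequence for each product, and divide layers $1,\dots,H$ into $B$ blocks of $h$ consecutive layers. Each product changes lap at most $K+1$ times. So in all but $K(K+1)\le\eta B/8$ blocks, each product crosses the whole block within one lap.

In such a block, group the products by that lap. The words in a group of size $j$ are nonconstant in at least $\log_2j$ coordinates, and each such coordinate forces a change of cluster. That lap therefore spends at least
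$$\frac1B\Big[\frac2K\Big(1-\frac1h\Big)+\Theta\,\frac{\log_2j}h\Big]\ \ge\ \frac{1-\eta/8}B\,\min(2j/K,\Theta)$$
in the block. This inequality holds at $j=1$ and $j=\Theta K/2$ by the choice of $h$. It follows for all $j\ge1$ by concavity and monotonicity. Since $\min(2j/K,\Theta)$ is subadditive in $j$, summing over groups and blocks proves (19).

*Proof of (a).* Take an orbit with $\varphi\le2$ and extend it periodically. Follow its fluid first-in first-out at each class. Place *coarse cuts* in time at spacing $\varepsilon^{1/4}$. Place *fine cuts* whenever the workstation has served a further amount $\varepsilon^{1/2}$. Give both families uniformly random phases, and include these phases in the averages below.

The mean content of the bins and pipelines at a coarse cut is at most $2\varepsilon^{1/2}$. The workstation is served for a fraction $\varepsilon$ of the time, so the mean content of the pipelines at a fine cut is at most $2\varepsilon$. Call fluid *good* if it is in no bin or pipeline at a coarse cut, and in no pipeline at a fine cut. Good fluid then has throughput at least $1-2\varepsilon^{1/4}-2\varepsilon^{1/2}$.

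Consider a window between consecutive cuts of either kind, in which an amount $q$ of good fluid reaches the workstation. This fluid crossed its entire pipeline within the window, and it left the source after the last coarse cut. The source holds at most one unit, so it releases at most $1+\varepsilon^{1/4}$ between coarse cuts. A fraction $1/K$ of that goes to each product. Hence (19) applies to the window with $\mu\ge Kq/(1+\varepsilon^{1/4})$.

The workstation serves at most $\varepsilon^{1/2}$ during the window. So the good fluid eventually incurs there a $k$-cost of at least
$$(q-\varepsilon^{1/2})_+^2/\Theta\ \ge\ (q^2-2q\varepsilon^{1/2})/\Theta .$$
Since $\Theta+q^2/\Theta\ge2q$, this cost and the length of the walk in the window add up to at least $2q(1-\eta/4-o(1))$. Summing over windows gives $\varphi+\kappa\ge2-\eta/2-o(1)$, uniformly over the orbits considered. This proves (a) for small $\varepsilon$. ■

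**Proof of Theorem 1(b).** Take the network of Proposition 3 and a small $b>0$. Multiply all changeover times by $bm$, and put $c=V+bk$. We continue to write $\varphi,\kappa$ for the values before this scaling. Then $Z_K=m$. By (7) and Proposition 3(a),
$$Z_S=m\inf_{\text{orbits}}(1+b\kappa)(1+b\varphi)\ \ge\ m\big(1+(2-\eta)b\big).$$

Contract the orbit in Proposition 3(c) toward a vertex of $\Delta$ where $k\cdot z=0$. This gives orbits with $\kappa=\eta,2\eta,\dots,\lceil1/\eta\rceil\eta$ and $\varphi\kappa\le1+\eta$. For $w\le1$, select one with $\sqrt w\le\kappa\le\sqrt w+\eta$. For $w>1$, select the orbit in Proposition 3(b). In both cases $\kappa<3$ and
$$w\varphi+\kappa\le2\min(\sqrt w,1)+2\eta(1+w),\tag{20}$$
with slack at least $\eta(1+w)/2$. We may therefore contract these finitely many orbits slightly into the interior of $\Delta$ while keeping both inequalities. They are then orbits of tables.

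Put $w=y/m$, $u(w)=2U(w)+2\eta w$ and $f(y)=y+bm\,u(w)$. By (13), $0\le u\le4w$, and $f'$ is bounded and uniformly continuous. For the selected table, $Q(0)=0$. For $y>0$, (4), (13) and (20) give
$$\begin{aligned}\frac{Q(y)}{my}&=1-\frac Zm+b\,(w\varphi+\kappa+u'-u)+b^2\kappa\,\frac uw\\&\le1-\frac Zm+(2\gamma+4\eta)b+12b^2 .\end{aligned}$$
By Theorem 2(b), $Z_D\le m\big(1+(2\gamma+4\eta)b+12b^2\big)$. Hence
$$\frac{Z_D-Z_K}{Z_S-Z_K}\le\frac{2\gamma+4\eta+12b}{2-\eta},$$
and the right side tends to $\gamma$ as $\eta,b\to0$. ■

## 7 Conclusions

In heavy traffic, the deterministic problem (7) determines the optimal changeover penalty of a single-station MQNET up to the factor $\gamma$, and its nearly optimal solutions yield polling tables that attain this guarantee in the limit. Any lower bound on $Z_S$ becomes, through (1), a lower bound for all dynamic policies. In the extremal networks, essentially the whole possible gain is obtained by choosing among finitely many tables according to the total workload.

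Three questions remain open. We have not given an efficient algorithm for (7). Our extremal networks route jobs between classes and have asymmetric changeover times, so a better constant may hold for classical polling systems. Finally, we do not know the sharp constant for larger static classes, such as fixed routes with arbitrary local service rules.
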